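# Iteration Complexity of Curve Search Methods for Strongly Convex Optimization: Parabolas Beat Gradient-Related Lines under Sufficient Decrease Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare curve search with line search on smooth strongly convex functions with condition number $\kappa$. The methods considered are deterministic, evaluate gradients only at their iterates, leave each iterate in a gradient-related direction, and use a step size rule of Armijo, Goldstein or Wolfe type. Their constants are independent of $\kappa$. We prove that in high dimension every such line search method needs $\Omega(\kappa^{5/8})$ iterations to halve the error in the worst case, whereas a method using parabolas needs only $O(\kappa^{3/5}\log\kappa)$. For curves of degree $p\ge2$ whose coefficients are bounded by a fixed multiple of the gradient norm, the best exponent lies between $\frac12+\frac1{16p-8}$ and $\frac12+\frac1{4p+2}$. It therefore tends to the optimal value $\frac12$ at the rate $\Theta(1/p)$ and never attains it. The obstruction is the sufficient decrease test: with exact curve search, $O(\sqrt\kappa\log\kappa)$ iterations suffice.

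## Keywords

Unconstrained Optimization, Curve Search Method, Iteration Complexity, Lower Bound, Acceleration

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

with $f$ continuously differentiable. We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$, and we let $f^*=f(x^*)$ be the minimum value. A curve search method chooses a curve $y_k$ and a step size $\alpha_k$ and sets

$$x_{k+1}=y_k(\alpha_k),\qquad y_k(0)=x_k,\quad y_k'(0)=d_k. \tag{2}$$

Line search is the case $y_k(\alpha)=x_k+\alpha d_k$. The usual convergence theory for both requires the direction to be gradient-related,

$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le c_0\|g_k\|, \tag{3}$$

with constants $c,c_0>0$. The Armijo, Goldstein and Wolfe rules all impose the sufficient decrease test

$$f_k-f_{k+1}\ge-\sigma\alpha_kg_k^Td_k. \tag{4}$$

Search curves have been built from second derivatives and differential equations [2]-[5] and, for large problems, from stored gradients [6] [7]. Xu, Tang and Shi [1] gave a common framework, in which the curves satisfy (3) and

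$$\|y_k'(\alpha)-d_k\|\le\gamma(\alpha)\|d_k\| \tag{5}$$

for a fixed function $\gamma$ with $\gamma(\alpha)\to0$ as $\alpha\to0$. They proved global and linear convergence for seven step size rules. They also guessed that suitable curves outperform lines numerically, and they called for better curves and rules.

The guarantees in [1] are the same for curves as for lines. Donnini, Lapucci and Mansueto [8] later used parabolas to globalize the heavy-ball method and proved an $O(\epsilon^{-2})$ bound for nonconvex problems, which steepest descent also attains. We know of no earlier result showing that a curve search method in the framework of [1] is faster on strongly convex problems than every line search method in that framework.

Some restriction such as (3) is needed for this question to have content. On a convex function, the chord of any descent step is a descent direction. Moreover, line searches in unrestricted directions [11] [12] already attain the optimal order $\sqrt\kappa$ of [9] [10], where $\kappa$ is the condition number. The worst case over directions close to the negative gradient was determined in [13] for exact line search. A separation requires instead a lower bound against the *best* choice of directions.

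In this paper we prove such a separation. We consider deterministic methods that satisfy (3)-(5) with constants independent of $\kappa$, have step sizes bounded away from zero, and evaluate gradients only at the iterates. Let $\beta_p$ be the best exponent of $\kappa$ in their dimension-free iteration complexity when $\gamma$ grows at most like $\alpha^{p-1}$, as it does for curves of degree $p$. We show that

$$\beta_1\ge\frac58,\qquad \frac12+\frac1{16p-8}\le\beta_p\le\frac12+\frac1{4p+2}\quad(p\ge2). \tag{6}$$

In particular $\beta_2\le\frac35<\frac58$, so parabolas are faster than all lines in this class. Raising the degree improves the exponent infinitely often, but no fixed $\gamma$ permits the order $\sqrt\kappa$. The bounds in (6) determine $\beta_p-\frac12$ within a factor of four. We do not find its exact value.

Section 2 defines the class of methods. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats the remaining rules of [1], and Section 6 concludes.

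## 2. Curve Search Method

We scale $f$ so that its gradient has Lipschitz constant one, and we measure all constants in this unit. We assume the following.

**(H1).** The gradient $g$ is 1-Lipschitz and $f$ is strongly convex with modulus $1/\kappa$, where $\kappa\ge2$.

**(H2).** The curves $y_k:[0,\infty)\to R^n$ are continuously differentiable and satisfy (2), (3) and (5). The *forcing function* $\gamma:[0,\infty)\to[0,\infty)$ is nondecreasing and tends to zero at zero.

We shall use two standard consequences of (H1) [10]:

$$f(x-g(x))\le f(x)-\tfrac12\|g(x)\|^2,\qquad (g(x)-g(y))^T(x-y)\ge\|g(x)-g(y)\|^2. \tag{7}$$

The first gives $\|g(x)\|^2\le2(f(x)-f^*)$.

**Algorithm (A).**

Step 0. Take $x_0\in R^n$ and $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Choose a curve satisfying (H2) and a step size $\alpha_k$, and put $x_{k+1}=y_k(\alpha_k)$.

Step 3. Increase $k$ by one and return to Step 1.

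Let $\phi_k(\alpha)=f(y_k(\alpha))$. Fix $\sigma\in(0,\frac12)$, $\sigma'\in(\sigma,1)$, $\rho\in(0,1)$ and $L>0$, and put $\bar\alpha_k=-g_k^Td_k/(L\|d_k\|^2)$. The rules of [1] are as follows.

**(a) Exact rule.** $\alpha_k$ minimizes $\phi_k$.

**(b) Approximate exact rule.** $\alpha_k$ is the first stationary point of $\phi_k$.

**(c) Armijo rule.** $\alpha_k$ is the first of $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ that satisfies (4).

**(d) Limited exact rule.** $\alpha_k$ minimizes $\phi_k$ on $[0,\bar\alpha_k]$.

**(e) Goldstein rule.** (4) holds and $f_k-f_{k+1}\le-(1-\sigma)\alpha_kg_k^Td_k$.

**(f) Strong Wolfe rule.** (4) holds and $|\phi_k'(\alpha_k)|\le-\sigma'g_k^Td_k$.

**(g) Wolfe rule.** (4) holds and $\phi_k'(\alpha_k)\ge\sigma'g_k^Td_k$.

We add the rule **(c′)**, in which backtracking may start from any trial step not smaller than $\bar\alpha_k$.

**Definition 2.1.** A *probe* returns $f(y)$ and $g(y)^Te$ for a point $y$ and a vector $e$ chosen by the method. A deterministic realization of Algorithm (A) is *admissible* if the following conditions hold.

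1. It obtains information about $f$ only from $f_k$, $g_k$ and at most $Q$ probes per iteration. It may know $\kappa$, and $Q$ may depend arbitrarily on $\kappa$, but not on $n$.
2. For every $f$ satisfying (H1), its steps satisfy (4) and $\alpha_k\ge\alpha_{\min}$, where $\alpha_{\min}>0$ is a constant.

The method has *order $p$ and coefficient $l\ge1$* if $\gamma(\alpha)\le l(1+\alpha)^{p-1}$.

**Remark 1.** Lines have order one. A curve $x_k+\alpha d_k+\sum_{j=2}^p\alpha^jz_{k,j}$ with $\|z_{k,j}\|=O(\|g_k\|)$ has order $p$. Probes need not lie on the search curve, and nothing restricts the memory of the method or how it chooses $d_k$.

**Lemma 2.1.** Under (H1) and (H2), the rules (c), (c′), (e), (f) and (g) imply $\alpha_k\ge\alpha_{\min}$, where $\alpha_{\min}>0$ depends only on $c$, $c_0$, $\gamma$ and the parameters of the rule.

**Proof.** The argument follows [1]. By (3) and (5),

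$$|\phi_k'(t)-\phi_k'(0)|\le\left[c_0^2t(1+\gamma(t))^2+c_0\gamma(t)\right]\|g_k\|^2,$$

and the bracket tends to zero with $t$. If backtracking accepts its first trial, then $\alpha_k\ge c/(Lc_0^2)$. In every other case, the rule or the mean value theorem gives some $t\le\alpha_k/\rho$ with

$$\phi_k'(t)-\phi_k'(0)\ge c\min\{\sigma,1-\sigma'\}\|g_k\|^2.$$

Hence $t$, and therefore $\alpha_k$, is bounded away from zero. □

**Lemma 2.2.** For an admissible method, let $\chi_k=(f_k-f_{k+1})/\|g_k\|^2$. Put

$$a_0=\min\{1,\sigma c\alpha_{\min}\},\qquad \omega(\chi)=\frac{c_0}{\sigma c}\left(1+\gamma\Big(\frac{\chi}{\sigma c}\Big)\right)\ge1.$$

Then

$$\chi_k\ge a_0,\qquad \|x_{k+1}-x_k\|\le\omega(\chi_k)\frac{f_k-f_{k+1}}{\|g_k\|}. \tag{8}$$

**Proof.** By (3) and (4), $\chi_k\ge\sigma c\alpha_k$. By (3) and (5), $\|x_{k+1}-x_k\|\le c_0\alpha_k(1+\gamma(\alpha_k))\|g_k\|$. Combining these inequalities gives (8). □

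## 3. Lower Complexity Bound

The hard function is a valley with $m$ stages, where $m$ is of order $\sqrt\kappa$. Each stage contains a stiff wall, which limits how far one step can advance. It also contains a block of $K$ coordinates that can only be discovered one at a time. If the method passes a block too early, the gradient becomes large, and (8) then makes further advance expensive.

Each block is a smoothed maximum of the kind used in [9] [14]. The rotation argument in Lemma 3.1 is the resisting oracle of [9] [15].

Let $m$ and $K$ be positive integers with $4m^2\le\kappa$ and $\sqrt m\ge4K^2$. Put $N=mK$ and $M=m^2N^{-3/2}$. Let $s,u_1,\dots,u_m,\xi_1,\dots,\xi_N$ be some of the coordinates of $x$ in an orthonormal basis, and define

$$r_i=\frac{s-i/m}{\sqrt m}-u_i,\qquad w_j=\frac{s-j/N}{\sqrt N}-\xi_j.$$

Split $w$ into $m$ consecutive blocks $w^{(1)},\dots,w^{(m)}$ of length $K$, and split $\xi$ in the same way. For $t\in R^K$ let

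$$\Phi(t)=\max\Big\{\lambda^Tt-\frac{\|\lambda\|^2}{2m^2}:\ \lambda\ge0,\ \sum_j\lambda_j\le M\Big\}.$$

The function $\Phi$ is convex and nonnegative, and it vanishes for $t\le0$. Its gradient is the maximizer $\lambda$, which is the projection of $m^2t$ onto the feasible set. Hence $\nabla\Phi$ is $m^2$-Lipschitz and

$$\lambda_j=m^2(t_j-\nu)_+,\qquad \nu\ge0,\qquad \nu=0\ \text{ unless }\sum_j\lambda_j=M. \tag{9}$$

We take

$$F(x)=-s+\frac12\|x\|^2+\frac{m^2}2\sum_{i=1}^m(r_i)_+^2+\sum_{i=1}^m\Phi(w^{(i)}),\qquad f=\frac F{4m^2},\qquad x_0=0. \tag{10}$$

The linear part of $x\mapsto(r,w)$ has norm at most $\sqrt3$. Thus $\nabla F$ is $(3m^2+1)$-Lipschitz, and $f$ satisfies (H1).

We have $F(0)=0$ and $F(x)\ge-s+\frac12\|x\|^2$. At $s=\frac13$, $u_i=s/\sqrt m$, $\xi_j=s/\sqrt N$, with the other coordinates zero, $F=-\frac16$. Therefore

$$-\tfrac12\le\min F\le-\tfrac16,\qquad F(x)\le0\ \Rightarrow\ \|x\|\le2. \tag{11}$$

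Call a sequence of iterates *zero-respecting* if a coordinate $u_i$ or $\xi_j$ of $x_{k+1}$ is nonzero only when the corresponding partial derivative is nonzero at one of $x_0,\dots,x_k$. If the method stops, we repeat its last iterate.

**Lemma 3.1.** For every admissible method and every $n\ge(2Q+2)\kappa$, the basis can be chosen so that $x_0,\dots,x_N$ is zero-respecting.

**Proof.** Fix the $s$-axis and choose the other axes while the method runs. Answer each probe as if the coordinates of $y$ and $e$ along the axes not yet chosen were zero. Compute the partial derivatives at each iterate with the same convention.

When a partial derivative along an unchosen axis is nonzero, choose that axis before returning the gradient. Take it orthogonal to all earlier axes and to all iterates and probe vectors produced so far. After $x_N$, choose the remaining axes in the same way.

The function $F$ depends on all further coordinates only through $\|x\|^2$. Hence every answer is correct for the final function. There are at most $(2Q+1)N\le(2Q+1)\kappa$ vectors to avoid and $1+m+N\le\kappa$ axes to choose, so the dimension suffices. □

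From now on we use this basis. Let $s_k$ be the $s$-coordinate of $x_k$, and put

$$F_k=F(x_k),\qquad S_k=\min\{1,\max_{j\le k}s_j\},\qquad \delta_k=(S_{k+1}-S_k-1/m)_+.$$

**Lemma 3.2.** We have $\sum_{k<N}\delta_k^3\le6/(a_0m^2)$.

**Proof.** Suppose that $\delta_k>0$, so that $S_k<1$ and $s_{k+1}\ge S_{k+1}$. If $i/m\ge S_k$, induction shows that $u_i$ and $\partial F/\partial u_i$ vanish at $x_0,\dots,x_k$. Hence $u_i=0$ at $x_{k+1}$, where $\partial F/\partial u_i=-m^{3/2}(s_{k+1}-i/m)_+$. Comparing the sum with an integral gives

$$\|\nabla F(x_{k+1})\|^2\ge m^3\sum_{i/m\ge S_k}(S_{k+1}-i/m)_+^2\ge m^4\int_{S_k+1/m}^{S_{k+1}}(S_{k+1}-t)^2dt=\frac{m^4\delta_k^3}3.$$

On the other hand, $\chi_k=4m^2(F_k-F_{k+1})/\|\nabla F(x_k)\|^2$. So (8) and (11) give $\sum_k\|\nabla F(x_k)\|^2\le2m^2/a_0$, and the lemma follows. □

Call $x_k$ *flat* if $\|\nabla F(x_k)\|<\sqrt m/(2K^2)$.

**Lemma 3.3.** Suppose that $S_t<\frac1{12}$ and $t\le k\le\min\{t+K,N\}$. If $x_k$ is flat, then $s_k<S_t+3/m$.

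**Proof.** Let $i=\lceil mS_t\rceil+1\le m$. Since $S_t\le(i-1)/m$, induction shows that $\xi^{(i)}$ and its partial derivatives vanish at $x_0,\dots,x_t$. Hence $\xi^{(i)}=0$ at $x_{t+1}$.

Suppose that $\xi^{(i)}$ is supported on its first $j$ entries. For $j'\ge j+2$ we then have

$$w^{(i)}_{j+1}-w^{(i)}_{j'}\ge N^{-3/2}=M/m^2.$$

As $\lambda_{j+1}\le M$, formula (9) gives $\lambda_{j'}=0$. The gradient on this block is $\xi^{(i)}-\lambda$, so it is supported on the first $j+1$ entries. Thus each iteration adds at most one entry, and the last entry of $\xi^{(i)}$ is still zero at $x_k$.

Now suppose that $s_k\ge S_t+3/m$. Then $s_k-i/m\ge1/m$, so $w^{(i)}_K\ge M/m^2$. By (9), $\sum_j\lambda_j=M$. Using (11), we obtain

$$\|\nabla F(x_k)\|\ge\|\lambda\|-\|x_k\|\ge\frac M{\sqrt K}-2=\frac{\sqrt m}{K^2}-2\ge\frac{\sqrt m}{2K^2}.$$

Hence $x_k$ is not flat. □

**Theorem 3.1.** There is a constant $C$, depending only on $c$, $c_0$, $\sigma$ and $\alpha_{\min}$, with the following property. Let $K$ be a positive integer such that

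$$CK^2\big(1+\gamma(CK^4)\big)\le\kappa^{1/4}. \tag{12}$$

For every admissible method and every $n\ge(2Q+2)\kappa$, there are a function satisfying (H1) and a starting point for which

$$f_k-f^*>\tfrac12(f_0-f^*)\qquad\text{for all }k<K\sqrt\kappa/C.$$

**Proof.** Put $\rho_0=\sqrt{a_0}/500$, $\Lambda=2/\rho_0$ and $m=\lfloor\sqrt\kappa/2\rfloor$. If $C$ is large enough, (12) implies

$$m\ge\max\{4/\rho_0,\sqrt\kappa/4\},\qquad 48K^2\omega(16\Lambda K^4)\le\sqrt m. \tag{13}$$

In particular, the function (10) is defined. If $S_k<\frac1{12}$, then $F_k>-\frac1{12}\ge\frac12\min F$, so the error has not been halved. If this holds for all $k\le N$, the theorem follows. Otherwise let $T\le N$ be the first index with $S_T\ge\frac1{12}$.

Call step $k$ *big* if $F_k-F_{k+1}>\Lambda/m$. By (11) there are at most $m/(2\Lambda)$ big steps. If step $k$ is not big and $x_k$ is not flat, then $\chi_k\le16\Lambda K^4$. In that case (8) and (13) give

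$$\|x_{k+1}-x_k\|\le\tfrac1{24}(F_k-F_{k+1}). \tag{14}$$

Partition the steps $0,\dots,T-1$ into $J$ groups of consecutive steps. Each group is either one big step or at most $K$ steps that are not big. This can be done with

$$J\le T/K+m/\Lambda+1. \tag{15}$$

We claim that every group $t,\dots,t'-1$ contains an index $j$ with

$$S_{t'}\le S_t+\frac4m+\delta_j+\frac{F_t-F_{t'}}{24}. \tag{16}$$

For a big step this follows from the definition of $\delta_t$. For any other group, it follows from (14) if none of $x_t,\dots,x_{t'-1}$ is flat.

In the remaining case, let $x_j$ be the last flat point among $x_t,\dots,x_{t'-1}$. For $t\le k\le j$, let $k'\in[k,j]$ be the first flat index. By (14) and Lemma 3.3,

$$s_k\le s_{k'}+\frac{F_k-F_{k'}}{24}\le S_t+\frac3m+\frac{F_t-F_j}{24}.$$

The right-hand side therefore bounds $S_j$. Next, $S_{j+1}\le S_j+1/m+\delta_j$. Finally, (14) gives $S_{t'}\le S_{j+1}+(F_{j+1}-F_{t'})/24$. This proves (16).

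Sum (16) over the groups. By (11), Hölder's inequality and Lemma 3.2,

$$\frac1{12}\le\frac{4J}m+\Big(\frac6{a_0}\Big)^{1/3}\Big(\frac Jm\Big)^{2/3}+\frac1{48}.$$

If $J\le\rho_0m$, the right-hand side is less than $0.008+0.029+0.021<\frac1{12}$. Hence $J>\rho_0m$. By (15) and (13),

$$T\ge K\left(\frac{\rho_0m}2-1\right)\ge\frac{\rho_0}{16}K\sqrt\kappa.$$

Enlarging $C$ if necessary completes the proof. □

**Corollary 3.1.** Fix $c$, $c_0$, $\sigma$ and $\alpha_{\min}$. For each $p\ge1$ there is a constant $C_p$ such that every admissible method of order $p$ with coefficient $l\le\kappa^{1/4}/C_p$ needs, in the worst case, at least

$$C_p^{-1}\sqrt\kappa\left(\kappa^{1/4}/l\right)^{1/(4p-2)} \tag{17}$$

iterations to halve the error. In particular, admissible line search methods need $\Omega(\kappa^{5/8})$ iterations. For any fixed forcing function, the worst-case number of iterations divided by $\sqrt\kappa$ tends to infinity.

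**Proof.** For order $p$, the left-hand side of (12) is at most $C'lK^{4p-2}$ for a constant $C'$. Take $K=\lfloor(\kappa^{1/4}/(C'l))^{1/(4p-2)}\rfloor$. For the last assertion, note that every fixed $K$ satisfies (12) once $\kappa$ is large. □

## 4. Convergence Rate of Polynomial Curve Search

We now construct a method with search curves

$$y_k(\alpha)=x_k-\alpha g_k+\alpha^pz_k. \tag{18}$$

Fix an integer $p\ge2$ and a number $l\in[8,8\kappa^{1/4}]$. The main case is $l=8$. Put

$$A=\left\lceil(\kappa/l^4)^{1/(4p+2)}\right\rceil,\qquad B=lA^{p-1},\qquad h=24pA^2B^2,\qquad \tau=64h^2. \tag{19}$$

The method stores one affine function $\psi_k\le f$, whose slope $v_k$ is an average of past gradients. For an affine $\psi\le f$ with slope $v$, define

$$P(x,\psi)=f(x)-\psi(x)+\frac\tau2\|v\|^2,\qquad P_k=P(x_k,\psi_k).$$

This is the predicted decrease used in bundle methods, and Step 4 below is their aggregation step [16] [17].

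The method tries to move along $-v_k$, either a long way or until the slope in that direction becomes small. When the gradient is too large for such a move to be admissible, it takes gradient steps. Lemma 4.2 will show that these soon reduce the gradient or allow a long gradient step. On a curve of degree $p$, a long gradient step permits a much longer move along $-v_k$.

**Algorithm (B).**

Step 0. Let $\psi_0$ be the tangent plane of $f$ at $x_0$. Put $G=\sqrt{P_0/\tau}$ and $k=0$.

Step 1. Stop if $g_k=0$. If $P_k\le\tau G^2/2$, reset $G=\sqrt{P_k/\tau}$.

Step 2. Choose a pair $(a,b)$. If $\|g_k\|>BG$, take $(1,0)$ and call the step *steep*. Otherwise put

$$t_k=\Big(\frac{\|g_k\|}{lG}\Big)^{1/(p-1)},\qquad A_k=\lceil t_k\rceil\le A,\qquad q(a,b)=\frac{g(x_k-ag_k-bv_k)^Tv_k}{G^2},$$

and test whether

$$f(x_k-A_kg_k)\le f_k-\tfrac12A_k\|g_k\|^2. \tag{20}$$

Let $\bar a=A_k$ if (20) holds, and $\bar a=1$ otherwise. Use the first applicable case.

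1. If $q(0,h)>\frac14$, take $(0,h)$. This is a *long* step.
2. If $q(\bar a,h)>\frac14$, take $(a,h)$ with $0\le a\le\bar a$ and $\frac18\le q(a,h)\le\frac14$. This is a *contact* step.
3. If (20) holds, take $a=\bar a$. Put $b=0$ if $q(\bar a,0)\le\frac14$, and otherwise choose $b\in[0,h]$ with $\frac18\le q(\bar a,b)\le\frac14$. This is also a *contact* step.
4. Otherwise take $(1,0)$. This is an *idle* step.

Step 3. Put $x_{k+1}=x_k-ag_k-bv_k$. This is the point $y_k(\alpha_k)$ on the curve (18) with

$$\alpha_k=\frac{2(f_k-f_{k+1})}{\|g_k\|^2},\qquad z_k=\frac{(\alpha_k-a)g_k-bv_k}{\alpha_k^p}.$$

Step 4. After a steep or idle step, keep $\psi_{k+1}=\psi_k$. Otherwise let $\psi_{k+1}$ minimize $P(x_{k+1},\cdot)$ over convex combinations of $\psi_k$ and the tangent plane at $x_{k+1}$. Increase $k$ by one and return to Step 1.

The points in cases 2 and 3 exist by continuity. By convexity, $q$ is nonincreasing in $b$, and $f(x_k-ag_k)\le f_k-\frac a2\|g_k\|^2$ for $0\le a\le\bar a$. Thus every step satisfies

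$$f_k-f_{k+1}\ge\tfrac12a\|g_k\|^2+\tfrac18bG^2. \tag{21}$$

A *phase* consists of the iterations between two successive assignments of $G$.

**Lemma 4.1.** If (H1) holds and $\psi\le f$ is affine, then $f(x)-f^*\le(2+4\kappa/\tau)P(x,\psi)$.

**Proof.** Since $\psi(x^*)\le f^*$,

$$f(x)-f^*\le f(x)-\psi(x)+\kappa\|v\|^2+\frac{\|x-x^*\|^2}{4\kappa}.$$

The last term is at most $\frac12(f(x)-f^*)$, which gives the result. □

**Lemma 4.2.** Assume (H1). Let $a$ be a positive integer, and let $x_{i+1}=x_i-g_i$ for $0\le i<a$. If $f(x_0-ag_0)>f_0-\frac a2\|g_0\|^2$, then

$$\|g_a\|^2\le\Big(1-\frac1{18a}\Big)\|g_0\|^2.$$

**Proof.** By (7), $g_{i+1}^Tg_i\ge\|g_{i+1}\|^2$. Hence the gradient norms are nonincreasing, and convexity gives $f_i-f_{i+1}\ge\|g_{i+1}\|^2$. For $d=x_0-x_a$ we obtain

$$\|d\|\le a\|g_0\|,\qquad g_0^Td\ge f_0-f_a\ge a\|g_a\|^2.$$

Put $\delta=\|g_0\|^2-\|g_a\|^2$. These inequalities imply $\|d-ag_0\|^2\le2a^2\delta$. Since $x_0-ag_0=x_a+(d-ag_0)$, smoothness gives

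$$f(x_0-ag_0)\le f_0-a\|g_0\|^2+a\delta+a\|g_0\|\sqrt{2\delta}+a^2\delta.$$

If $\delta\le\|g_0\|^2/(18a)$, the last three terms sum to at most $\frac49a\|g_0\|^2$. This contradicts the hypothesis. □

**Lemma 4.3.** Assume (H1). Within a phase, a maximal run of idle steps has length at most $73pA^2$. Unless the phase ends or the method stops, the run is followed by a contact step.

**Proof.** An idle step keeps $v_k$ and does not increase the gradient norm. The value of $q(0,h)$ at the next iterate equals the present value of $q(1,h)$, which is at most $\frac14$. So the next step is neither steep nor long.

At an idle step (20) fails. By (7) this forces $A_k\ge2$, and hence $t_k\ge A_k/2$. If the steps $k,\dots,k+A_k-1$ are all idle, Lemma 4.2 gives

$$t_k^2-t_{k+A_k}^2\ge\frac{t_k^2}{18pA_k}\ge\frac{A_k}{72p}.$$

Cut the run into consecutive pieces of this form and a remainder shorter than $A$. Since $t_k^2\le A^2$, the pieces have total length at most $72pA^2$. □

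**Lemma 4.4.** Assume (H1). Throughout a phase, $\|v_k\|\le2G$. Each phase has $O(phA^2)$ iterations, with an absolute constant.

**Proof.** We prove by induction that $P_k\le2\tau G^2$, which implies $\|v_k\|\le2G$. At the start of the phase $P_k=\tau G^2$. Define

$$E_k=P_k-\tfrac1{16}\max\{\|g_k\|,BG\}^2.$$

We first estimate the change in $E_k$ over a step with $\|v_k\|\le2G$. Note that $2G\le BG/4$.

A steep step changes $P_k$ by $f_{k+1}-f_k+v_k^Tg_k\le-\frac14\|g_k\|^2$. Therefore

$$E_{k+1}-E_k\le-\tfrac14B^2G^2. \tag{22}$$

In every other step, the move from $x_k$ to $x_k-ag_k$ increases $f-\psi_k$ by at most

$$-\tfrac a2\|g_k\|^2+a\|v_k\|\|g_k\|\le2aG^2.$$

In particular, an idle step increases $E_k$ by at most $2G^2$.

For a long or contact step, put

$$V=f_{k+1}-\psi_k(x_{k+1})+\tau(v_k-g_{k+1})^Tv_k.$$

By convexity, the move by $-bv_k$ increases $f-\psi_k$ by at most $b(v_k-g_{k+1})^Tv_k\le(h/\tau)V_+$. Giving the new tangent plane weight $\eta$ changes $P(x_{k+1},\psi_k)$ by

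$$-\eta V+\tfrac12\tau\eta^2\|g_{k+1}-v_k\|^2.$$

Compare the optimal weight with $\eta=2h/\tau$ if $V\ge0$, and with $\eta=0$ otherwise. This gives

$$P_{k+1}\le P_k+2aG^2-\frac h\tau V_++\frac1{32}\|g_{k+1}-v_k\|^2.$$

The last term is at most $\frac1{16}\max\{\|g_{k+1}\|,BG\}^2$. Hence

$$E_{k+1}-E_k\le\Big(2a+\frac{B^2}{16}\Big)G^2-\frac h\tau V_+. \tag{23}$$

Consider a contact step that does not end the phase. It satisfies $g_{k+1}^Tv_k\le G^2/4$ and $P(x_{k+1},\psi_k)\ge P_{k+1}>\tau G^2/2$. Thus $V\ge\tau G^2/4$. By Lemma 4.3 and $B\ge8$, this step and the idle run preceding it together change $E_k$ by at most

$$\Big(146pA^2+2A+\frac{B^2}{16}-\frac h4\Big)G^2\le-\frac h8G^2. \tag{24}$$

An unfinished idle run adds at most $hG^2/8$.

A long step decreases $f$ by at least $hG^2/4$. By Lemma 4.1, the error at the start of the phase is at most $(2\tau+4\kappa)G^2$. Also, (19) gives $\kappa\le A^6B^4=A^2h^2/(24p)^2$. The number of long steps is therefore at most

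$$512h+16\kappa/h\le513hA^2. \tag{25}$$

By (23), their total contribution is at most $513hA^2B^2G^2/16\le0.7h^2G^2$.

Let step $k$ belong to the phase, and let $n_s$ and $n_c$ count the steep and contact steps that precede it in the phase. Adding the estimates gives

$$E_k+\tfrac1{16}B^2G^2\le\Big(\tau+h^2-\tfrac14B^2n_s-\tfrac18hn_c\Big)G^2. \tag{26}$$

We can now close the induction. A steep step decreases $P_k$. Before any other step, (26) gives $P_k\le(\tau+h^2)G^2$. Since $f$ does not increase during the move by $-bv_k$,

$$P_{k+1}\le P_k+2aG^2+b\|v_k\|^2\le(\tau+h^2+2A+4h)G^2\le2\tau G^2.$$

The left-hand side of (26) is nonnegative. Indeed, it equals $P_k$ unless the step is steep, and in that case $P_k-\frac14\|g_k\|^2\ge P_{k+1}\ge0$. Consequently,

$$n_c\le520h,\qquad n_s\le260h^2/B^2=O(phA^2).$$

Lemma 4.3 bounds the number of idle steps by $O(phA^2)$, and (25) bounds the number of long steps. □

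**Theorem 4.1.** Assume (H1). Let $p\ge2$ be an integer and let $8\le l\le8\kappa^{1/4}$. Algorithm (B) is admissible, with $d_k=-g_k$, $\alpha_k\ge1$ and $\|z_k\|\le9l\|g_k\|$, and its steps satisfy the Goldstein rule (e). For $0<\epsilon\le\frac12$, it reaches $f_k-f^*\le\epsilon(f_0-f^*)$ within

$$O\Big(\sqrt\kappa\,\big(\kappa^{1/4}/l\big)^{2/(2p+1)}\log(\kappa/\epsilon)\Big) \tag{27}$$

iterations. Each iteration uses one gradient, $O(\log\kappa)$ probes and $O(n)$ storage. The implied constants depend only on $p$.

**Proof.** By construction $f_k-f_{k+1}=-\frac12\alpha_kg_k^Td_k$, so rule (e) holds for every $\sigma\in(0,\frac12)$. By (21),

$$a\le\alpha_k,\qquad bG^2\le4\alpha_k\|g_k\|^2.$$

Steep and idle steps have $a=1$. In case 3, $\alpha_k\ge a=A_k$. In cases 1 and 2, $\alpha_k\ge h/(4B^2)\ge A_k$. Thus $\alpha_k\ge1$ always, and $\|g_k\|/G\le l\alpha_k^{p-1}$ whenever $b>0$. By Lemma 4.4,

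$$b\|v_k\|\le2bG\le8l\alpha_k^p\|g_k\|.$$

Hence $\|z_k\|\le9l\|g_k\|$, and (5) holds with $\gamma(\alpha)=9pl\alpha^{p-1}$.

Rescale the search interval in case 2 or 3 to $[0,1]$. Then $q$ has Lipschitz constant at most $\max\{2AB,4h\}=4h$. Bisection therefore finds the required point with $O(\log h)$ probes.

Each phase at least halves $P_k$, and $P_0\le\tau(f_0-f^*)$. From (19), $\tau=O(\kappa)$ and

$$hA^2=24pl^2A^{2p+2}=O\Big(\sqrt\kappa\,(\kappa^{1/4}/l)^{2/(2p+1)}\Big).$$

By Lemma 4.1, $O(\log(\kappa/\epsilon))$ phases suffice. Lemma 4.4 now gives (27). □

**Corollary 4.1.** Let $\beta_p$ be the infimum of the numbers $\beta$ for which admissible methods of order $p$, with constants and coefficient independent of $\kappa$, halve the error in $O(\kappa^\beta)$ iterations under (H1) in all dimensions. Then (6) holds. Moreover, $\beta_{4p-2}<\beta_p$ for every $p\ge1$.

**Proof.** Combine Corollary 3.1 with Theorem 4.1 for $l=8$. The last assertion follows from $\frac1{16p-6}<\frac1{16p-8}$. □

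**Remark 2.** The same iterates can be produced under the Wolfe rules. Write $u=\alpha/\alpha_k$ and replace (18) by

$$y_k(\alpha)=x_k-\alpha(1-u)^2g_k+\big((p+1)u^p-pu^{p+1}\big)(x_{k+1}-x_k)$$

for $u\le1$, continued as a constant. Since $\alpha_k\ge1$ and $\|x_{k+1}-x_k\|\le9l\alpha_k^p\|g_k\|$, condition (5) holds with $\gamma(\alpha)=4\min\{\alpha,1\}+9lp(p+1)\alpha^{p-1}$. The order is still $p$, and $\phi_k'(\alpha_k)=0$ gives (f) and (g).

**Remark 3.** Suppose that $p\ge2$ and that the coefficient may grow like $\kappa^\theta$, with the other constants fixed. By (17) and (27), the exponent $\frac12$ is attainable exactly when $\theta\ge\frac14$. This threshold does not depend on the degree.

## 5. The Remaining Curve Search Rules

### 5.1. Exact Curve Search

Rules (a) and (b) do not impose (4), so Theorem 3.1 does not apply to them. Under these rules a bounded forcing function already permits full acceleration. We show this by merging the two line searches of [11] [12] into one curve. The analysis is an adaptation of quadratic averaging [10] [12].

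Let $\theta=1/(6\sqrt\kappa)$ and define

$$\bar x_0=x_0-\kappa g_0,\qquad \bar x_{k+1}=(1-\theta)\bar x_k+\theta(x_{k+1}-\kappa g_{k+1}).$$

Put $w_k=x_k-g_k/8$. Let $e_k$ be the vector of length $\|g_k\|$ in the direction $\bar x_k-w_k$, with $e_k=-g_k$ if $\bar x_k=w_k$. The search curve is

$$y_k(\alpha)=\begin{cases}x_k-\alpha g_k+2\alpha^2(g_k+e_k),&0\le\alpha\le\frac14,\\ w_k+(\alpha-\frac18)e_k,&\alpha\ge\frac14.\end{cases} \tag{28}$$

It satisfies (H2) with $d_k=-g_k$ and $\gamma(\alpha)=\min\{8\alpha,2\}$.

**Theorem 5.1.** Under (H1), Algorithm (A) with the curves (28) and rule (a) or (b) satisfies

$$f_k-f^*\le2\kappa\Big(1-\frac1{6\sqrt\kappa}\Big)^k(f_0-f^*).$$

**Proof.** On $[0,\frac14]$ we have $y_k'=-(1-4\alpha)g_k+4\alpha e_k$ and $\|y_k'\|\le\|g_k\|$. Hence $\phi_k'(\alpha)\le(9\alpha-1)\|g_k\|^2$ there. Both rules therefore give

$$\phi_k'(\alpha_k)=0,\qquad D_k:=f_k-f_{k+1}\ge\tfrac1{18}\|g_k\|^2.$$

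We claim that

$$g_{k+1}^T(\bar x_k-x_{k+1})\ge-3D_k. \tag{29}$$

If $\alpha_k\ge\frac14$, the left-hand side is zero. Otherwise $\|g_{k+1}-g_k\|\le\frac14\|g_k\|$, so $g_{k+1}^Tg_k>0$. Stationarity then gives $g_{k+1}^Te_k\ge0$, and hence $g_{k+1}^T(\bar x_k-w_k)\ge0$. With $t=4\alpha_k$ we also have $x_{k+1}-w_k=\frac18((1-t)^2g_k+t^2e_k)$. Thus $g_{k+1}^T(w_k-x_{k+1})\ge-\frac5{32}\|g_k\|^2\ge-3D_k$, which proves (29).

Consider the minorants $f_j+g_j^T(x-x_j)+\|x-x_j\|^2/(2\kappa)$. Average them with the weights that define $\bar x_k$. The result has the form $\mu_k+\|x-\bar x_k\|^2/(2\kappa)$, where $\mu_k\le f^*$, $\mu_0=f_0-\frac\kappa2\|g_0\|^2$, and

$$\mu_{k+1}\ge(1-\theta)\mu_k+\theta f_{k+1}-\tfrac1{72}\|g_{k+1}\|^2+\theta(1-\theta)g_{k+1}^T(\bar x_k-x_{k+1}).$$

Put $W_k=f_k-\mu_k-\frac1{72}\|g_k\|^2$. By (29) and $\theta\le\frac16$,

$$W_{k+1}\le(1-\theta)\big(f_k-\mu_k-(1-3\theta)D_k\big)\le(1-\theta)W_k.$$

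Finally, $W_k\ge\frac{35}{36}(f_k-f^*)$ and $W_0\le\kappa(f_0-f^*)$. □

### 5.2. Comparison of the Rules

Rules (c) and (d) with a fixed parameter $L$ allow no acceleration. They imply $\alpha_k\le1/(Lc)$, so (H2) gives $\|x_{k+1}-x_k\|=O(\|g_k\|)$. On $f(x)=\|x\|^2/(2\kappa)$, halving the error then takes $\Omega(\kappa)$ iterations. Steepest descent attains this order.

**Table 1** collects the bounds. They are consistent with the experiments of [1], in which the Wolfe rule outperformed the Armijo rule with $L=1$.

**Table 1.** Exponent of $\kappa$ in the best worst-case iteration bound, ignoring logarithms.

| Rule | Curves | Lower bound | Upper bound |
|---|---|---|---|
| (c), (d) | any fixed $\gamma$ | $1$ | $1$ |
| (e), (f), (g) | lines | $5/8$ | not studied here |
| (e), (f), (g) | order 2 | $13/24$ | $3/5$ |
| (e), (f), (g) | order $p\ge2$ | $\frac12+\frac1{16p-8}$ | $\frac12+\frac1{4p+2}$ |
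| (a), (b) | bounded $\gamma$, in the span of the gradients | $1/2$ [9] | $1/2$ |

## 6. Conclusions

The guess in [1] that curves can outperform lines has a rigorous worst-case counterpart. Among admissible methods on smooth strongly convex functions in high dimension, parabolas have a strictly smaller complexity exponent than lines. For curves of order $p$, the exponent exceeds $\frac12$ by $\Theta(1/p)$. Exact curve search removes the excess.

The separation is asymptotic. The constants in Algorithm (B) are large, its curves are fitted after auxiliary probes, and we make no claim about its numerical performance. The lower bound does not cover exact line search, nonmonotone rules, or methods that use full gradients at rejected trial points. The exact value of $\beta_p$ for $p\ge2$ is left open.
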